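# Stochastic Incremental Gradient Descent with Dependent Sensors: Counterexamples and a Sharp Dimension Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the Incremental Robbins-Monro Gradient (IRMG) algorithm when the measurements are i.i.d. in time but dependent across sensors. Ram, Nedić and Veeravalli proved convergence for independent sensors, assuming a second moment bound on the gradients at each feasible point. They remarked that convexity of the sample costs can replace independence. We keep their moment condition and allow nondifferentiable convex sample costs. We show that the remark is then valid exactly when the constraint set is an affine subspace or has dimension at most one. On every other closed convex set in $\mathbb R^d$, a single four-sensor problem prevents convergence to the optimum, both almost surely and in probability, for all deterministic step sizes that vanish and have infinite sum. Two sensors suffice for almost sure failure with step sizes $A/n^q$, $1/2<q\le1$. Without constraints the algorithm converges, but its rate depends on the dimension. For $d\ge2$ and the best deterministic step sizes and averaging weights, the normalized worst-case error after $n$ cycles has order $\min\{1,\sqrt{d/(n\log d)}\}$. With independent sensors it is $O(1/\sqrt n)$.

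## I. INTRODUCTION

Sensors that observe the same physical field at the same instant seldom make independent measurements. A fusion center running stochastic gradient descent is unaffected by this, since it evaluates all the gradients at a point chosen before the data arrive. In an incremental algorithm, each sensor receives a point that its predecessors have already moved using their current data. Its gradient is therefore evaluated at a point that depends on its own measurement.

In this paper we determine what this dependence can do to the IRMG algorithm of Ram, Nedić and Veeravalli [1]. The problem is

$$\min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^m E[g_i(x,R_i)],\tag{1}$$

where $R_i$ is the measurement of sensor $i$. Convergence is proved in [1] for independent sensors and convex expected costs, under the condition

$$E\|\nabla g_i(x,R_i)\|^2\le K_i<\infty\quad\text{for all }x\in X.\tag{2}$$

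A remark following Theorem 1 of [1] asserts, without proof, that independence across sensors can be dropped if every sample cost $g_i(\cdot,r)$ is convex.

The remark is correct if (2) is strengthened by putting a supremum over $x$ inside the expectation. We show that under (2) itself there are three cases.

- On an interval, dependence costs at most a factor of two in the constants $K_i$.
- On $\mathbb R^d$, $d\ge2$, it costs a factor of order $d/\log d$. No deterministic choice of step sizes or averaging weights removes this factor.
- On every non-affine set of dimension at least two, the algorithm can fail to converge. This includes balls, boxes and orthants.

The journal paper [3] allows general gradient errors, but it assumes bounds on their moments conditioned on all earlier updates. For dependent sensors these bounds do not follow from (2). Repeated use of one sample is analyzed in [4] under regularity bounds that hold uniformly over samples. The lower bounds for cyclic data in [5] use independent samples from different distributions. The dimension dependence found in [8] concerns the last iterate and disappears on averaging.

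The closest ideas come from statistical learning. It is shown in [6] and [7] that a convex sample cost in high dimension can behave atypically at a point that depends on the sample. The cost in our dimension lower bound is a homogeneous version of the spherical-cap construction in [7]. To our knowledge, neither the classification of constraint sets nor the factor $d/\log d$ has appeared before.

Section II fixes the model and recalls the basic inequality for incremental methods. Section III states the results, Section IV constructs the counterexample, and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. The Algorithm and the Measurement Model

Starting from $x_1\in X$, cycle $n$ of the IRMG algorithm computes

$$z_{0,n}=x_n,\qquad z_{i,n}=P_X\big[z_{i-1,n}-\alpha_n\nabla g_i(z_{i-1,n},R_{i,n})\big],\qquad x_{n+1}=z_{m,n}.\tag{3}$$

Here $P_X$ is the Euclidean projection, the step sizes $\alpha_n>0$ are deterministic, and $\nabla g_i$ is a jointly measurable choice of subgradient. We call a problem *admissible* if the following conditions hold:

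1) The set $X\subseteq\mathbb R^d$ is nonempty, closed and convex.
2) Each $g_i(\cdot,r)$ is a finite convex function on $\mathbb R^d$. For $x\in X$, $g_i(x,R_i)$ is integrable, and $f$ attains its minimum $f^*$ over $X$.
3) The vectors $(R_{1,n},\dots,R_{m,n})$ are i.i.d. copies of $(R_1,\dots,R_m)$, and (2) holds.

The dependence among $R_1,\dots,R_m$ is arbitrary. We write $K=(\sum_i\sqrt{K_i})^2$ and note that $f$ is $\sqrt K$-Lipschitz on $X$. We let $\mathcal F_n$ be the $\sigma$-algebra generated by the measurements before cycle $n$.

The projection ignores gradient components orthogonal to the affine hull of $X$. Conversely, costs defined on that hull extend to the whole space by composition with the orthogonal projection. Setting aside the trivial case of a single point, we may therefore assume that $X$ has nonempty interior. Thus $d$ is the dimension of $X$.

### B. The Incremental Inequality

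Let $L_i=\sup_{x\in X}\|\nabla g_i(x,R_i)\|$, and let $L_{i,n}$ be the same quantity for $R_{i,n}$. For every $y\in X$,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\alpha_n\sum_{i}\big(g_i(x_n,R_{i,n})-g_i(y,R_{i,n})\big)+\alpha_n^2\Big(\sum_iL_{i,n}\Big)^2.\tag{4}$$

This is the inequality of Nedić and Bertsekas [2], applied to the costs of one cycle. To verify it, suppress $n$ and the measurements. Nonexpansiveness of $P_X$ and convexity give

$$\|z_i-y\|^2\le\|z_{i-1}-y\|^2-2\alpha\big(g_i(z_{i-1})-g_i(y)\big)+\alpha^2L_i^2.$$

Substitute $g_i(z_{i-1})\ge g_i(z_0)-\alpha L_i\sum_{j<i}L_j$ and sum over $i$.

No independence is used in (4). The question is whether (2) controls $E[L_i^2]$, and whether the algorithm actually encounters the large gradients when it does not.

## III. CONVERGENCE WITH DEPENDENT SENSORS

We begin with the sets on which the remark in [1] is valid. Put $\Lambda_1=2$. For $d\ge2$, put $\Lambda_d=d/t_d^2$, where $t_d$ is the unique positive solution of

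$$t^2/d=E[(Z_1-t)_+^2],\qquad Z_1\sim N(0,1).\tag{5}$$

Clearly $t_d\to\infty$. The logarithm of the right side is $-(1+o(1))t^2/2$, so

$$\Lambda_d=(1+o(1))\frac{d}{2\log d}.$$

**Theorem 1:** Suppose that $d=1$ or $X=\mathbb R^d$. For every admissible problem, $E[L_i^2]\le\Lambda_dK_i$, and for every minimizer $x^*$,

$$E\big[\|x_{n+1}-x^*\|^2\mid\mathcal F_n\big]\le\|x_n-x^*\|^2-2\alpha_n(f(x_n)-f^*)+\Lambda_dK\alpha_n^2.\tag{6}$$

If $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, then $x_n$ converges almost surely to a minimizer.

For independent sensors, (6) holds with $1$ in place of $\Lambda_d$ [1]. Our next result shows that the extra factor reflects the actual performance of the algorithm.

Consider admissible two-sensor problems on $\mathbb R^d$ with $K_1=K_2=1$, $x_1=0$, and a minimizer in the unit ball. Define

$$\mathcal E(d,n)=\inf_{\alpha,w}\ \sup_{\text{problems}}\ E\Big[f\Big(\sum_{j=1}^{n+1}w_jx_j\Big)-f^*\Big].$$

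The infimum is over all deterministic step sizes and all deterministic nonnegative weights with sum one. In particular, it covers the last iterate.

**Theorem 2:** There is an absolute constant $C_0$ such that, for all $d\ge2$ and $n\ge1$,

$$\frac{\Delta}{128}\le\mathcal E(d,n)\le C_0\Delta,\qquad\text{where }\Delta=\min\Big\{1,\sqrt{\frac{d}{2n\log d}}\Big\}.$$

With independent sensors the corresponding error is at most $2/\sqrt n$ in every dimension. The centralized Robbins-Monro algorithm attains $2/\sqrt n$ even with dependent sensors, since it is the one-sensor algorithm for the cost $g_1+g_2$.

We now state the main result, which covers all the remaining sets.

**Theorem 3:** Let $X\ne\mathbb R^d$ be a closed convex set with nonempty interior, where $d\ge2$. There are a boundary point $x^*$ and a number $\delta>0$ such that the following statements hold. Each problem below is admissible and satisfies $f(x)-f(x^*)\ge\frac12\|x-x^*\|$ on $X$. The conclusions hold for every initial point and every choice of subgradients.

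(a) There is a four-sensor problem such that, for every step-size sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$,

$$\limsup_{n}\|x_n-x^*\|\ge\delta\quad\text{almost surely},\tag{7}$$

and $\limsup_nP(\|x_n-x^*\|\ge\delta)>0$.

(b) For every $A>0$ and $q\in(1/2,1]$, there is a two-sensor problem for which (7) holds with $\alpha_n=A/n^q$. If $q<1$, its expected costs are finite on all of $\mathbb R^d$.

(c) If $X$ is a polyhedron, the problem in (a) can be chosen so that $\sup_{x\in X}E\exp(\|\nabla g_i(x,R_i)\|^2/9)<\infty$ for every $i$.

Sensors with zero cost can be added freely. Theorems 1 and 3 therefore give a classification for every $m\ge2$: *the convergence theorem of [1] extends to all admissible problems on $X$ if and only if $X$ is affine or has dimension at most one.*

The failure is caused by dependence alone, since the theorem of [1] applies if the same marginals are sampled independently. For bounded $X$, the examples also satisfy the quadratic growth condition used for the rates in [1]. Part (c) shows that even a sub-Gaussian version of (2) does not restore convergence.

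In part (a), one expected cost is infinite at some points outside $X$, although it is finite and Lipschitz on $X$. Our last result shows that, on compact sets, this is unavoidable for an example that defeats all step sizes.

**Theorem 4:** Consider an admissible problem with $X$ compact and a unique minimizer $x^*$. Suppose that each $g_i(x,R_i)$ is integrable for all $x$ in an open set containing $X$. If $\alpha_n=A/n$, then $x_n\to x^*$ almost surely.

Thus, for this class of problems in dimension at least two, $q=1$ is the only exponent in $(1/2,1]$ that guarantees convergence.

## IV. THE COUNTEREXAMPLE

Choose an interior point of $X$ and a boundary point $x^*$ nearest to it. A ball contained in $X$ then touches the boundary at $x^*$. Rescaling $X$ by a factor $b$, and replacing each cost $g(x)$ by $b^2g(x/b)$, only rescales the iterates. We may therefore construct the example in coordinates $x=(s,h)\in\mathbb R^{d-1}\times\mathbb R$ in which

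$$x^*=0,\qquad \{x:\|x-e\|\le1\}\subseteq X\subseteq\{h\ge0\},\qquad e=(0,1).$$

To preserve the growth constant $1/2$ when scaling back, use $bg(x/b)$ instead. This also rescales the step sizes, which is harmless because the theorem covers all constant multiples of them. In part (c) it leaves the gradient norms unchanged.

The lower boundary of $X$ is the graph of the convex function $\varphi(s)=\min\{h:(s,h)\in X\}$. It satisfies $0\le\varphi(s)\le\|s\|^2$ for $\|s\|\le1$.

Set $B=0$ for part (a) and $B=4/A$ for part (b). In part (b) we then have $|\alpha_n-\alpha_{n+1}|\le B\alpha_{n+1}^2$. Put

$$C_1=3B+582,\qquad C=53C_1,\qquad r_0=\frac1{2C},\qquad M=16+\frac{132}{r_0},\qquad\epsilon=\frac1{2(M+1)}.$$

For $0<r\le r_0$, let $t=(r,0,\dots,0)\in\mathbb R^{d-1}$ and define four convex functions of $x$:

$$\psi_1=2h,\qquad\psi_2=-h,$$

$$\psi_3=\max_{\|v\|\le3}\Big\{v^T(s-t)+\big(7-\tfrac12\|v\|^2\big)h\Big\},$$

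$$\psi_4=\max\Big\{5\|s-t\|,\ \frac{\varphi(t)-h}{r}+Cr^2\Big\}.$$

All sensors observe the same variable $R$. With probability $1-\epsilon$ we have $R=0$. In that case the first sensor has cost $\|x\|$ and the others have cost zero. The remaining probability is assigned as follows.

- For part (a), with probability $\epsilon$, $R$ is uniform on $(0,r_0]$. Sensor $i$ then has cost $\psi_i$ with $r=R$.
- For part (b), with probability $\epsilon/2$, $R=-1$ and the two costs are $\psi_1,\psi_2$. With probability $\epsilon/2$, $R$ is drawn from the distribution function $(r/r_0)^{1/q}$ on $(0,r_0]$, and the costs are $\psi_3,\psi_4$ with $r=R$.

The mechanism is as follows. The cost $\|x\|$ brings the iterate within one step of the optimum. The cost $\psi_1$ moves it to the boundary, and $\psi_2$ lifts it so that its height records the step size. The cost $\psi_3$ has curvature $1/h$ in the $s$ variables, so it moves the iterate almost exactly to $(t,\varphi(t))$. There the gradient of $\psi_4$ has norm $1/r$. When $r$ is comparable to the step size, this gradient throws the iterate a constant distance. A point fixed in advance rarely lies in the steep region of $\psi_4$, so (2) still holds.

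## V. CONCLUDING REMARKS

We have determined the constraint sets on which convex sample costs can replace independence across sensors under the moment condition of [1]. In the unconstrained case we have also found the exact order of the loss in rate.

Convexity of the sample costs cannot itself be dropped, even on $X=\mathbb R$ with bounded gradients. Let two sensors share a uniform sign $R$, and take

$$g_1=3Rx,\qquad g_2=|x+1|-3Rx+R|x|.$$

The expected costs are convex and the minimizer is $-1$. If $0<x_n<3\alpha_n$, then $x_{n+1}\ge x_n$. If $x_n\ge3\alpha_n$, then $x_{n+1}\ge x_n-2\alpha_n>0$. Iterates that start positive therefore stay positive.

The examples of Theorem 3 have nondifferentiable costs and a minimizer on the boundary. We have not determined whether either feature is necessary, or whether fewer than four sensors suffice in part (a).

## APPENDIX

### A. Proof of Theorem 1

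We use the following form of the Robbins-Siegmund theorem [9].

**Theorem 5:** Let $a_n,b_n,c_n$ be nonnegative adapted sequences with $E[a_{n+1}\mid\mathcal F_n]\le a_n-b_n+c_n$. Almost surely on the event $\sum c_n<\infty$, the sequence $a_n$ converges and $\sum b_n<\infty$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. We also use the Gaussian Poincaré inequality [11], which states that $\operatorname{Var}S(Z)\le E\|\nabla S(Z)\|^2$ for every Lipschitz function $S$.

**Lemma 1:** Let $d\ge2$, let $g$ be a finite convex function on $\mathbb R^d$, and let $L=\sup_x\|\nabla g(x)\|\in[0,\infty]$. Then

$$J(g):=E\Big[\liminf_{k\to\infty}\|\nabla g(kZ)\|^2\Big]\ge L^2/\Lambda_d.$$

*Proof:* Let $Q$ be the closure of the domain of the convex conjugate of $g$. We use three facts from [10, Sections 8 and 13]. The convex set $Q$ contains every subgradient of $g$. We have $L=\sup_{v\in Q}\|v\|$. Finally,

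$$S(y):=\sup_{v\in Q}v^Ty=\lim_{k\to\infty}\frac{g(ky)-g(0)}k.$$

Convexity gives $\nabla g(ky)^Ty\ge(g(ky)-g(0))/k$. Hence $\nabla g(ky)^Ty\to S(y)$.

If $Q$ is unbounded, it contains a ray. Then $S=\infty$ on an open half-space, and $J(g)=\infty$. The case $L=0$ is trivial, so by scaling we may assume $L=1$.

Every limit point of $\nabla g(ky)$ maximizes $v^Ty$ over $Q$. Thus $\nabla g(ky)\to\nabla S(y)$ wherever $S$ is differentiable, which is almost everywhere. It follows that $J(g)=E\|\nabla S(Z)\|^2$.

Put $t=\sqrt{dJ(g)}$. Since $S(y)=\nabla S(y)^Ty$ almost everywhere, the Cauchy-Schwarz inequality gives $E[S(Z)]\le t$. Since $Q$ contains a unit vector $u$, we also have $S(Z)\ge u^TZ$. Therefore

$$\frac{t^2}d=J(g)\ge\operatorname{Var}S(Z)\ge E[(u^TZ-t)_+^2].$$

The left side of (5) increases with $t$ and the right side decreases. Hence $t\ge t_d$, which proves the lemma. ∎

If $X=\mathbb R^d$ with $d\ge2$, take $Z$ independent of $R_i$. Lemma 1, Fatou's lemma and (2) give

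$$E[L_i^2]\le\Lambda_d\liminf_kE\|\nabla g_i(kZ,R_i)\|^2\le\Lambda_dK_i.$$

If $d=1$, the function $\nabla g_i(\cdot,r)$ is nondecreasing. Its largest absolute value on a compact subinterval of $X$ occurs at an endpoint, and so has second moment at most $2K_i$. Exhausting $X$ by such intervals gives $E[L_i^2]\le2K_i$.

In both cases Minkowski's inequality gives $E[(\sum_iL_i)^2]\le\Lambda_dK$. The measurements of cycle $n$ are independent of $\mathcal F_n$, so (4) implies (6).

Apply Theorem 5 to (6) for each point of a countable dense subset of the minimizers. Almost surely, $\|x_n-x^*\|$ then converges for every minimizer $x^*$, and $\sum\alpha_n(f(x_n)-f^*)<\infty$. The iterates are bounded and $\liminf f(x_n)=f^*$, so a subsequence converges to a minimizer. The distance to that minimizer converges, and its limit must be zero. ∎

### B. Proof of Theorem 2

Here $K=4$. Sum (6) with the constant step size $(4\Lambda_dn)^{-1/2}$. By convexity, the average of $x_1,\dots,x_n$ has expected error at most $2\sqrt{\Lambda_d/n}$. The point $x_1$ has error at most $2$. Since $\Lambda_d=O(d/\log d)$, the upper bound follows.

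For the lower bound, fix the step sizes and weights, and write

$$\hat x=\sum_jw_jx_j,\qquad\theta=\sum_jw_j\sum_{k<j}\alpha_k=\sum_{k=1}^n\alpha_k\sum_{j>k}w_j.$$

Suppose first that $\theta\le1/(2\Delta)$. Take $g_1=\Delta\|x-u\|$ for a unit vector $u$, and $g_2=0$. Then $\|\hat x\|\le\Delta\theta\le1/2$, so the error is at least $\Delta/2$.

Now suppose that $\theta>1/(2\Delta)$. Put

$$p=\frac1{2n},\qquad\rho=\sqrt{\frac{2\log d}d}<1,\qquad L=n\Delta.$$

Then $1\le L\le\sqrt n/\rho$. Both sensors observe a vector $R$ that equals zero with probability $1-p$ and is otherwise uniform on the unit sphere. Define

$$g_1(x,r)=\frac\Delta4\|x\|-\frac12r^Tx,\qquad g_2(x,r)=L\max\{\rho\|r\|\|x\|,\ r^Tx\}.$$

At the origin, choose the subgradients $-r/2$ and $0$, respectively.

We check (2). Clearly $\|\nabla g_1\|\le1$. For $x\ne0$ and a unit vector $r$, the norm of $\nabla g_2(x,r)$ is at most $L$. It equals $\rho L$ unless $r^Tx\ge\rho\|x\|$. This spherical cap has normalized measure at most $\exp(-d\rho^2/2)=1/d$ by [12, Lemma 2.2]. Since $1/d\le\rho^2$,

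$$E\|\nabla g_2(x,R)\|^2\le pL^2(\rho^2+1/d)\le1.$$

Moreover, $f(0)=0$ and $f(x)\ge\Delta\|x\|/4$.

With probability $np(1-p)^{n-1}\ge1/4$, exactly one of the $n$ measurements is nonzero. Condition on this event. The index $k$ of that measurement is uniform on $\{1,\dots,n\}$. Call its value $r$.

We have $x_j=0$ for $j\le k$. In cycle $k$, the first sensor moves the iterate to $\alpha_kr/2$, where $\nabla g_2=Lr$. Hence

$$x_{k+1}=-\alpha_k(L-\tfrac12)r.$$

Each later cycle $l$ moves the iterate by at most $\alpha_l\Delta/4$. Therefore

$$\|\hat x\|\ge\frac L2\alpha_k\sum_{j>k}w_j-\frac{\theta\Delta}4.$$

The average of the right side over $k$ is $\theta\Delta/4>1/8$. The expected error is thus at least $\frac14\cdot\frac\Delta4\cdot\frac18=\Delta/128$. ∎

### C. Proof of Theorem 3

We use the notation of Section IV, and set $q=1$ in part (a). Let $\nu$ be the law of $R$ given $R>0$. In both parts its density is at most $2/r_0$.

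We begin with two geometric facts.

**Lemma 2:** (i) If $\|u\|\le1/2$, every subgradient $\xi$ of $\varphi$ at $u$ satisfies $\|\xi\|\le4\|u\|$. Consequently,

$$h\ge\varphi(u)-4\|u\|\|s-u\|\quad\text{for all }(s,h)\in X.$$

(ii) Let $y=(\sigma,\eta)$ with $\eta<0$ and $\|y\|\le1/2$. Then $P_Xy=(s,\varphi(s))$, where $\|s\|\le\|\sigma\|$ and $\|s-\sigma\|\le4\|y\|^2$.

*Proof:* The only subgradient at $0$ is $0$. For nonzero $u$ and $\xi$,

$$\|\xi\|\|u\|\le\varphi\big(u+\|u\|\xi/\|\xi\|\big)\le4\|u\|^2.$$

This proves (i).

In (ii), the nearest point lies on the graph of $\varphi$ because $\eta<0\le\varphi$. Since $0\in X$, both $\|P_Xy\|$ and $\|y-P_Xy\|$ are at most $\|y\|$. The vector $y-P_Xy$ is normal to $X$, so

$$\sigma-s=(\varphi(s)-\eta)\xi$$

for a subgradient $\xi$ of $\varphi$ at $s$. Part (i) gives $\|\sigma-s\|\le4\|y\|^2$. Finally, $\xi^Ts\ge\varphi(s)\ge0$ gives $\|s\|\le\|\sigma\|$. ∎

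*Admissibility.* The functions $\psi_1,\psi_2,\psi_3$ are Lipschitz with constants $2$, $1$ and $8$. Call $r$ *active* at $x$ if the second entry in $\psi_4$ is at least the first. Subgradients of $\psi_4$ have norm at most $1/r$ when $r$ is active, and at most $5$ otherwise.

By Lemma 2(i), the second entry is at most $4\|s-t\|+Cr^2$ on $X$. Thus $\psi_4$ is integrable at each $x\in X$. Also, writing $s_1$ for the first coordinate of $s$,

$$r\text{ active at }x\in X\quad\Longrightarrow\quad|s_1-r|\le Cr^2\le r/2.\tag{8}$$

In particular, an active $r$ lies in $[2s_1/3,2s_1]$ and within $4Cs_1^2$ of $s_1$. No $r$ is active if $s_1\le0$. If $s_1>0$, then

$$\int\|\nabla\psi_4\|^2d\nu\le25+\frac2{r_0}\cdot8Cs_1^2\cdot\frac9{4s_1^2}=25+\frac{36C}{r_0}.$$

This proves (2).

Since no $r$ is active at the origin, $\psi_4(x)-\psi_4(0)\ge-5\|x\|$. Hence

$$f(x)-f(0)\ge(1-\epsilon)\|x\|-16\epsilon\|x\|\ge\tfrac12\|x\|.$$

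If $q<1$, then $\int r^{-1}d\nu<\infty$, so the expected costs are finite everywhere.

We next show that the four costs eject the iterate from the optimum.

**Lemma 3:** For all sufficiently small $\alpha>0$, the following holds. Suppose that $|\beta-\alpha|\le B\alpha^2$, $r\in[\alpha/2,\alpha]$, and $x\in X$ has $\|x\|\le\beta$. Starting at $x$, take projected subgradient steps on $\psi_1,\psi_2,\psi_3,\psi_4$ with step sizes $\beta,\beta,\alpha,\alpha$. The final point has norm at least $1/2$.

*Proof:* Take $\alpha\le r_0$. Then $0.9\alpha\le\beta\le1.1\alpha$ and $12\alpha\le1/2$.

The point $x-2\beta e$ has negative height. By Lemma 2(ii), the first step ends at a point $(s,\varphi(s))$ with $\|s\|\le\beta$.

The second step ends at $(s,H)$, where $H=\varphi(s)+\beta$. This point is feasible because it lies between $(s,\varphi(s))$ and $(s,1)$. We have

$$|H-\alpha|\le(B+2)\alpha^2,\qquad0.9\alpha\le H\le2\alpha,\qquad\|s-t\|\le2.1\alpha<3H.$$

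At $(s,H)$, the unique maximizer in $\psi_3$ is $v=(s-t)/H$. Before projection, the third step therefore reaches

$$y=\Big(t+(H-\alpha)v,\ \ H-\alpha\big(7-\tfrac12\|v\|^2\big)\Big).$$

Its height is at most $2\alpha-2.5\alpha<0$, and $\|y\|\le12\alpha$. By Lemma 2(ii), its projection $z=(s',\varphi(s'))$ satisfies

$$\|s'-t\|\le3(B+2)\alpha^2+576\alpha^2=C_1\alpha^2\le4C_1r^2.$$

In particular $\|s'\|\le2r$. Lemma 2(i), applied at $s'$, gives $\varphi(t)-\varphi(s')\ge-8r\|s'-t\|$. At $z$, the second entry of $\psi_4$ thus exceeds the first by at least

$$Cr^2-13\|s'-t\|\ge C_1r^2>0.$$

The last step therefore ends at $P_X[z+(\alpha/r)e]$. Since $1\le\alpha/r\le2$, the point $(\alpha/r)e$ belongs to $X$. The final point is within $\|z\|\le12\alpha$ of it, and so has norm at least $1/2$. ∎

Define the indicators

$$N_n=\mathbf 1\{\|x_n\|\le\alpha_n\},\qquad O_n=\mathbf 1\{\|x_n\|\ge1/4\}.$$

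In part (a), the four steps of Lemma 3 occur within one cycle. In part (b), they occur in two consecutive cycles, with $\beta=\alpha_n$ and $\alpha=\alpha_{n+1}$. For $\alpha\le r_0$, the probability $\nu([\alpha/2,\alpha])$ is a positive constant times $\alpha^{1/q}$. Hence there is $c>0$ such that, for all large $n$,

$$P\big(\|x_{n+j}\|\ge1/2\mid\mathcal F_n\big)\ge c\,\alpha_n^{1/q}N_n,\tag{9}$$

where $j=1$ in part (a) and $j=2$ in part (b).

*Drift toward the optimum.* We claim that, for a cycle with step size $\alpha$ starting at any point $x_n\in X$,

$$E\big[\min\{1,\|x_{n+1}-x_n\|\}\ \big|\ \mathcal F_n,\ R\ne0\big]\le M\alpha,\tag{10}$$

where $R$ is the measurement of that cycle. Apart from an active step on $\psi_4$, the total movement is at most $16\alpha$. An active step has length at most $\alpha/r$ and starts within $11\alpha$ of $x_n$.

Let $u$ be the first coordinate of $x_n$. If $u\ge22\alpha$, then (8) confines the active values of $r$ to $[u/3,3u]$. If $u<22\alpha$, it confines them to $(0,66\alpha]$. In either case, the Lebesgue integral of $\min\{1,\alpha/r\}$ over these values is at most $66\alpha$. Multiplying by the density bound $2/r_0$ proves (10).

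When $R=0$, the iterate moves by at most $\alpha_n$. Since $\epsilon M<1/2$,

$$E\big[\min\{1,\|x_{n+1}-x_n\|\}\mid\mathcal F_n\big]\le\tfrac32\alpha_n.\tag{11}$$

Let $V_n=\min\{1,\|x_n\|\}$. If $N_n=O_n=0$, the outcome $R=0$ decreases $V_n$ by exactly $\alpha_n$. By (10), the expected change is then at most $(-(1-\epsilon)+\epsilon M)\alpha_n=-\alpha_n/2$. Using (11) in the other cases, we obtain

$$E[V_{n+1}\mid\mathcal F_n]\le V_n-\tfrac12\alpha_n+2\alpha_n(N_n+O_n).\tag{12}$$

*Almost sure failure.* The sequence $\lambda_n=\alpha_n^{1/q-1}$ is nonincreasing, and $\sum\lambda_n\alpha_n=\infty$. Multiply (12) by $\lambda_n$ and apply Theorem 5 to $a_n=\lambda_nV_n$. It follows that

$$\sum_n\alpha_n^{1/q}(N_n+O_n)=\infty\quad\text{almost surely}.$$

On the event that $O_n=1$ only finitely often, we thus have $\sum\alpha_n^{1/q}N_n=\infty$ almost surely.

The conditional Borel-Cantelli lemma [13] states that adapted events occur infinitely often, almost surely on the set where the sum of their one-step conditional probabilities diverges. Apply it to (9), treating even and odd $n$ separately in part (b). On the event just considered, it gives $\|x_n\|\ge1/2$ infinitely often. That event must therefore have probability zero. This proves (7), with $\delta=1/4$ in the normalized coordinates.

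*Failure in probability.* In part (a), let $W_n=\min\{1,4(\|x_n\|-1/4)_+\}$. If $O_n=0$, then $W_n=0$, and (9) bounds the conditional mean of $W_{n+1}$ from below. If $O_n=1$, then $N_n=0$ for large $n$, and (11) bounds the expected change. Thus, for large $n$,

$$E[W_{n+1}\mid\mathcal F_n]\ge W_n+c\alpha_nN_n-6\alpha_nO_n.$$

Take expectations here and in (12), and sum over $n_0\le n\le n_1$ for a large fixed $n_0$. We get

$$c\sum\alpha_nE[N_n]\le1+6\sum\alpha_nE[O_n],\qquad\tfrac12\sum\alpha_n\le1+2\sum\alpha_nE[N_n+O_n].$$

Since $\sum\alpha_n=\infty$, letting $n_1\to\infty$ yields

$$\limsup_nE[O_n]\ge\frac c{4(c+6)}>0.$$

*Polyhedra.* Choose $x^*$ in the relative interior of a facet. Take the tangent ball small enough that, after scaling, $\varphi(s)=0$ for $\|s\|\le1$. In $\psi_4$, replace $Cr^2$ by the smaller positive number $r^2\exp(-1/r^2)$.

In Lemma 3 we now have $H=\beta=\alpha$, so the third step ends exactly at $(t,0)$. The second entry of $\psi_4$ is strictly larger there, and the lemma remains valid. The other estimates are unchanged.

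An active $r$ now lies within $4s_1^2\exp(-1/(4s_1^2))$ of $s_1$, and satisfies $1/(9r^2)\le1/(4s_1^2)$. Active values exist only if $0<s_1\le3r_0/2$. For such $s_1$,

$$\int\exp\big(\|\nabla\psi_4\|^2/9\big)\,d\nu\le\exp(25/9)+\frac{16s_1^2}{r_0}\le\exp(25/9)+36r_0.$$

All the other gradients are bounded, which proves (c). ∎

### D. Proof of Theorem 4

Choose $b>0$ and a polytope that contains the closed $b$-neighborhood of $X$ and lies in the given open set. On this polytope, $g_i(\cdot,R_i)$ is bounded above by its largest vertex value. On $X$ it is bounded below by

$$g_i(x_1,R_i)-\|\nabla g_i(x_1,R_i)\|\operatorname{diam}X.$$

Both bounds are integrable, and their difference divided by $b$ bounds $L_i$. Hence $\sum_iL_{i,n}\le G_n$ for an i.i.d. integrable sequence $G_n$, where $G_n$ depends only on the measurements of cycle $n$.

We use the truncation from Kolmogorov's strong law. Integrability gives

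$$\sum_nP(G_n>n)<\infty,\qquad\sum_nn^{-2}E\big[G_n^2\mathbf 1\{G_n\le n\}\big]<\infty.$$

Define

$$Y_n=\mathbf 1\{G_n\le n\}\sum_i\big(g_i(x_n,R_{i,n})-g_i(x^*,R_{i,n})\big).$$

The sum in this expression has absolute value at most $G_n\operatorname{diam}X$. Almost surely, therefore, the indicator is eventually one, $\sum\alpha_n^2G_n^2$ is finite, and the $L^2$-bounded martingale $\sum\alpha_n(Y_n-E[Y_n\mid\mathcal F_n])$ converges. Moreover,

$$E[Y_n\mid\mathcal F_n]\ge f(x_n)-f^*-b_n,\qquad b_n=E\big[G_1\mathbf 1\{G_1>n\}\big]\operatorname{diam}X\to0.$$

Write $D_n=\|x_n-x^*\|^2$. By (4), almost surely,

$$D_{n+1}\le D_n-2\alpha_n\big(f(x_n)-f^*-b_n\big)+\xi_n,$$

where $\sum\xi_n$ converges.

Fix $\eta>0$. By compactness and uniqueness of the minimizer, there is $\kappa>0$ such that, for large $n$,

$$D_n\ge\eta\quad\Longrightarrow\quad D_{n+1}\le D_n-\kappa\alpha_n+\xi_n.$$

Since $\sum\alpha_n=\infty$, we have $D_n<\eta$ infinitely often. For large $n$, let $k<n$ be the last index with $D_k<\eta$. Then

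$$D_n\le\eta+2\alpha_kb_k+\sum_{l=k}^{n-1}\xi_l.$$

As $n\to\infty$ we have $k\to\infty$, so $\limsup D_n\le\eta$. Since $\eta$ is arbitrary, $x_n\to x^*$ almost surely. ∎
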